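# How Far Side Information Can Tighten the Surrogate Index Bounds When Surrogates Are Monotone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Manzanares, Park and Qi (2026) bound the average treatment effect on a long-term outcome by placing the conditional copula of treatment and outcome between two known copulas. They ask whether side information can tighten these bounds. We answer this question for monotone surrogates, a condition on identified distributions.

For a binary treatment, let the lower copula be stochastically decreasing and free of the surrogates, and let the upper copula dominate independence. Monotone treatment response then leaves the upper bound unchanged. It raises the lower bound exactly to the average positive part of the quantile treatment effects under the lower copula. If the surrogates and outcome have a positive affiliated density and the surrogacy score is strictly increasing in one surrogate, then excluding direct effects and making every causal link monotone removes at most the lower endpoint.

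For an ordered multi-valued treatment with an unrestricted copula, a scalar surrogate, discrete covariates and totally positive margins, the sharp lower bound is an isotonic regression of the worst-case distributions. An example shows that these formulas can fail without the monotonicity condition.

## 1 Introduction

Experiments often end before the outcome that motivated them can be measured. An asset transfer, for instance, is meant to raise wealth many years later, while its evaluation may record only early consumption and borrowing. A second data set can link these surrogates to later wealth, but it usually does not record treatment.

Athey, Chetty, Imbens and Kang (2025) identify the average treatment effect (ATE) from two such samples. Their surrogacy assumption makes treatment and outcome independent given the surrogates and covariates. Fan, Manzanares, Park and Qi (2026), henceforth FMPQ, replace independence with a copula that lies between two known copulas $C_L$ and $C_U$. They obtain the identified set $[\tau_{C_L},\tau_{C_U}]$, whose worst-case version is wide in their application. Their conclusion asks whether monotone treatment response (MTR), exclusion restrictions or monotone instruments can tighten it. It also calls for an extension to multi-valued treatments.

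This paper constructs data generating processes that show how far the tightening can go. MTR (Manski, 1997) says that treatment harms no one. It therefore makes the effect on $\mathbb P(Y>y)$ nonnegative at every threshold $y$. Truncating the effect under $C_L$ at zero, threshold by threshold, gives a valid lower bound. The difficulty is sharpness, because one joint distribution must attain all the truncated values while matching both samples. In general no such distribution exists (Example 3.2).

We show that one does exist when the surrogates are monotone (Theorem 3.1). The result allows vector surrogates and any stochastically decreasing lower copula that does not vary with them. It includes the worst-case bounds. Under an additional density condition, the same interval survives, apart from possibly its lower endpoint, when each unit's outcome is a nondecreasing linear function of one surrogate and treatment has no direct effect (Theorem 4.1). In a completely randomized experiment, a discrete monotone instrument helps only if the conditional bounds vary with it (Proposition 4.1).

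We then consider ordered multi-valued treatments with a scalar surrogate and discrete covariates. Under total positivity, the sharp worst-case lower bound is obtained by isotonic regression across treatment levels at each threshold (Theorem 5.1). As a consequence, a classical necessary condition for three bivariate distributions to be compatible is also sufficient in this setting, where two are totally positive and the third is a product.

Bounds for variables that are never observed together were studied by Cross and Manski (2002), who also consider exclusion restrictions on covariates, and by Fan, Sherman and Shum (2014). Obradović (2024) and Kawato (2026) use monotonicity restrictions for long-term effects in a different design, which combines an experiment with confounded observational data on treatment. Section 5.2 discusses related work on distributions with given margins.

Our proofs borrow two ideas. The binary construction repeatedly applies a partial version of ironing (Myerson, 1981). The multi-valued construction uses iterated information projections (Csiszár, 1975; Dykstra, 1985) and shows that a shape property survives every iteration. Fathi, Gozlan and Prod'homme (2020) use that strategy for convexity in entropic optimal transport.

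Section 2 gives the setup and an outer bound. Section 3 establishes sharpness under MTR. Section 4 adds exclusion restrictions and monotone instruments. Section 5 treats multi-valued treatments, and Section 6 concludes. Proofs are in the appendix.

## 2 Setup and an Outer Bound Under Monotone Treatment Response

Let $W\in\{0,1\}$ be the treatment and $X$ the baseline covariates. The potential surrogates and outcomes are $S(w)\in\mathbb R^d$ and $Y(w)\in\mathbb R$, with $S=S(W)$ and $Y=Y(W)$. We know the distribution of $(X,S,W)$ in the experimental sample ($P=E$) and that of $(X,S,Y)$ in the observational sample ($P=O$).

Unless $P$ appears explicitly, probabilities refer to the experimental population. The propensity score is $\rho(x)=\mathbb P(W=1\mid X=x)$. The surrogacy score is $\rho(s,x)=\mathbb P(W=1\mid S=s,X=x)$.

**Assumption 2.1 (Unconfoundedness and Comparability).**

1. Given $X$ and $P=E$, $W$ is independent of the potential surrogates and outcomes, and $\rho(X)$ is bounded away from 0 and 1.
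2. Given $(S,X)$, $P$ is independent of $Y$, and $\mathbb P(P=E\mid S,X)<1$.
3. $\mathbb E|Y|<\infty$.

Comparability identifies $F(y\mid s,x)=\mathbb P(Y\le y\mid S=s,X=x)$. Hence it identifies the experimental distribution of $(X,S,Y)$ and $F(y\mid x)=\mathbb P(Y\le y\mid X=x)$. A *model* is a joint distribution of all variables that satisfies Assumption 2.1 and reproduces both samples.

A *conditional copula* $C$ is a measurable family of copulas indexed by $(s,x)$. It represents a model if

$$\mathbb P(Y\le y,W=0\mid S=s,X=x)=C\big(F(y\mid s,x),\,1-\rho(s,x)\mid s,x\big).\tag{2.1}$$

Write $C\prec_c C'$ for the pointwise inequality $C\le C'$. Let $\Pi(u,v)=uv$, $C_-(u,v)=(u+v-1)_+$ and $C_+(u,v)=\min(u,v)$.

**Assumption 2.2 (Copula Bounds).** The model is represented by some $C$ with $C_L\prec_c C\prec_c C_U$, where $C_L$ and $C_U$ are known.

This is the restriction in Corollary 4.1 of FMPQ. As there, $C$ may vary with $(s,x)$. The worst case is $(C_L,C_U)=(C_-,C_+)$.

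**Assumption 2.3 (MTR).** $Y(1)\ge Y(0)$ almost surely.

**Definition 2.1 (Distributional Effect).** For a conditional copula $C$, let

$$\Delta_C(y\mid x)=\frac{\mathbb E\big[C(F(y\mid S,x),1-\rho(S,x)\mid S,x)\mid X=x\big]-(1-\rho(x))F(y\mid x)}{\rho(x)(1-\rho(x))}.$$

The function $\Delta_C$ is right-continuous in $y$. It is affine and nondecreasing in $C$.

**Lemma 2.1.** In a model represented by $C$,

$$\Delta_C(y\mid x)=\mathbb P(Y(1)>y\mid X=x)-\mathbb P(Y(0)>y\mid X=x),$$

and the ATE is $\tau_C=\mathbb E\int\Delta_C(y\mid X)\,dy$. A conditional copula $C$ represents some model satisfying MTR if and only if $\Delta_C(\cdot\mid x)\ge0$ for almost every $x$.

Define

$$\underline\tau=\mathbb E\int\max\{\Delta_{C_L}(y\mid X),0\}\,dy.\tag{2.2}$$

**Proposition 2.1 (Outer Bound).** Under Assumptions 2.1–2.3, the identified set of the ATE, if nonempty, is an interval that contains $\tau_{C_U}$ and is contained in $[\underline\tau,\tau_{C_U}]$.

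**Remark 2.1.** Clearly $\underline\tau\ge\max(\tau_{C_L},0)$. Let $Q_w(p\mid x)$ be the conditional quantile function of $Y(w)$ under $C_L$. Integrating horizontally between the two distribution functions gives

$$\underline\tau=\mathbb E\int_0^1\big(Q_1(p\mid X)-Q_0(p\mid X)\big)_+\,dp.$$

Thus $\tau_{C_L}$ averages the quantile treatment effects under $C_L$, while $\underline\tau$ averages their positive parts.

## 3 Sharp Bounds Under Monotone Treatment Response

### 3.1 Monotone Surrogates

**Assumption 3.1 (Monotone Surrogates).** For almost every $x$, there is a preorder on the surrogate values under which:

1. $\rho(s,x)$ is nondecreasing in $s$.
2. $F(y\mid s,x)$ is nonincreasing in $s$ for every $y$.
3. For every bounded measurable nondecreasing $g$,
$$\mathbb E[g(S)\mid Y\in I,X=x]\le\mathbb E[g(S)\mid Y\in I',X=x]$$
whenever the interval $I$ lies to the left of the interval $I'$ and both have positive conditional probability.

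Higher surrogates thus predict treatment and higher outcomes, and higher outcomes predict higher surrogates. The assumption involves only identified distributions. It does not restrict the copula.

**Example 3.1.** (i) A density $f$ is *affiliated* if $f(t\vee t')f(t\wedge t')\ge f(t)f(t')$. For such a density, the conditional expectation of a bounded nondecreasing function given any subvector is nondecreasing in that subvector (Karlin and Rinott, 1980; Milgrom and Weber, 1982, Theorem 5). Conditions 2 and 3 therefore hold for the coordinatewise order when $(S,Y)$ is affiliated given $X$.

(ii) Suppress $X$. Let $S\sim N(0,\Sigma)$ and $Y\mid S\sim N(\beta'S,\sigma^2)$. Let the surrogacy score be a strictly increasing function of $\gamma's$. Order the surrogates by the pair $(\beta's,\gamma's)$. Raising $y$ translates the distribution of $S$ given $Y=y$ along $\Sigma\beta$. Assumption 3.1 thus holds when $\gamma'\Sigma\beta\ge0$, which is equivalent to $\tau_\Pi\ge0$. The individual coefficients may have any signs.

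**Assumption 3.2 (Form of the Copula Bounds).** $C_L$ does not depend on $s$ and is convex in its first argument, and $\Pi\prec_c C_U$.

Convexity means that $C_L$ is stochastically decreasing in the sense of FMPQ. It holds for $C_-$, for $\Pi$, and for the Gaussian and Frank copulas with negative parameters.

### 3.2 The Identified Set

**Theorem 3.1 (Sharp Bounds).** Suppose Assumptions 2.1, 3.1 and 3.2 hold.

(i) There is a conditional copula $C^*$ with $C_L\prec_c C^*\prec_c\Pi$ and

$$\Delta_{C^*}(y\mid x)=\max\{\Delta_{C_L}(y\mid x),0\}$$

for all $y$ and almost every $x$. Under $C^*$, $\mathbb P(W=1\mid S=s,Y=y,X=x)$ has a version that is nondecreasing in $s$.

(ii) Under Assumptions 2.2 and 2.3, the identified set of the ATE is $[\underline\tau,\tau_{C_U}]$. It contains $[\tau_\Pi,\tau_{C_U}]$.

(iii) Some model satisfying Assumption 2.2 has $Y(1)=Y(0)$ almost surely if and only if $\Delta_{C_L}(\cdot\mid x)\le0$ for almost every $x$.

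The construction starts from $C_L$ and selects a range of outcomes on which the effect is negative. Within that range, it moves treatment and outcome toward conditional independence. Assumption 3.1 ensures that completing the move would make the effect nonnegative throughout the range. We stop when the effect first reaches zero at some threshold, split the range there, and repeat. No threshold is ever pushed past zero.

### 3.3 Failure Without Monotone Surrogates

Conditions 1 and 2 of Assumption 3.1 are not enough.

**Example 3.2.** There are no covariates, and $(C_L,C_U)=(C_-,C_+)$. Let $S$ be uniform on $\{0,1\}$. Let $Y$ be uniform on $\{0,1\}$ given $S=0$ and uniform on $\{0,2\}$ given $S=1$. The surrogacy score is $\eta\in(0,1/6)$ at $S=0$ and $1/2$ at $S=1$. The treatment probability is then $\pi=(1+2\eta)/4$. Conditions 1 and 2 hold, but $\mathbb P(S=1\mid Y=y)$ equals $1/2,0,1$ at $y=0,1,2$.

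The unknown probabilities $t_j=\mathbb P(W=1,Y=j)$ range freely over $t_1\in[0,\eta/2]$ and $t_2\in[0,1/4]$. We have

$$\pi(1-\pi)\Delta(y)=\begin{cases}t_1+t_2-\pi/2,&0\le y<1,\\ t_2-\pi/4,&1\le y<2.\end{cases}$$

Under $C_-$, $t_1=t_2=0$, so $\underline\tau=0$. MTR at the first threshold forces $t_2\ge(\pi-\eta)/2$. The second line is then at least $(1-6\eta)/16$, and this value is attained with the first line equal to zero. Under $\Pi$, the two lines equal $0$ and $(1-2\eta)/16$. The sharp lower bound is therefore

$$\frac{1-6\eta}{1-2\eta}\,\tau_\Pi>0=\underline\tau.$$

This gap is asymptotically the largest possible. For a scalar surrogate with its usual order, conditions 1 and 2 give $\Delta_\Pi\ge0$ by Chebyshev's covariance inequality. The sharp lower bound then cannot exceed $\tau_\Pi$, and the example approaches this value as $\eta\to0$.

### 3.4 A Numerical Illustration

Consider the balanced design in Section 3.4 of FMPQ:

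$$X\sim U[0,1],\quad W\sim\text{Bernoulli}(1/2),\quad S\mid W,X\sim N(X+W,1),\quad Y\mid S,X\sim N(S+X/2,1).$$

Assumption 3.1 holds and $\tau_\Pi=1$. FMPQ report that $\tau_{C_L}$ changes sign when Kendall's tau $\varrho_K$ is near $-0.55$, for both the Gaussian and Frank families. Under MTR the two families behave differently.

**Proposition 3.1.** In this design, let $C_L$ not depend on $(s,x)$.

(i) If $C_L$ has a bounded density, then $\underline\tau>0$. This covers every Frank or Plackett copula with $-1<\varrho_K\le0$.

(ii) If $C_L$ is Gaussian with $\varrho_K\le-0.63$, or if $C_L=C_-$, then $\underline\tau=0$.

MTR thus moves the breakpoint for a positive effect to $-1$ in the Frank family, but no further than $-0.63$ in the Gaussian family. In case (ii), with $\Pi\prec_c C_U$, Theorem 3.1 shows that the data are compatible with a treatment that changes no one's outcome.

## 4 Exclusion Restrictions and Monotone Instruments

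### 4.1 No Direct Effect

Let $Y(w,s)$ be the outcome when treatment and surrogates are both set externally. We impose a strong version of exclusion, so that the conclusion also covers weaker versions.

**Assumption 4.1 (Monotone Linear Mediation).** $S(1)\ge S(0)$ coordinatewise, and $Y(w)=Y(w,S(w))$ with

$$Y(w,s)=A+Bs_1$$

for unit-specific random variables $A$ and $B\ge0$.

This implies MTR. It permits dependence between $(A,B)$ and the potential surrogates.

**Assumption 4.2 (Affiliation).** For almost every $x$, the distribution of $(S,Y)$ given $X=x$ has a positive affiliated density on a product of open intervals, with finite marginal densities. The score $\rho(s,x)\in(0,1)$ is nondecreasing in $s$ and strictly increasing in $s_1$.

**Theorem 4.1 (Exclusion).** Suppose Assumptions 2.1, 3.2 and 4.2 hold. Under Assumptions 2.2 and 4.1, the identified set of the ATE contains $(\underline\tau,\tau_{C_U}]$ and is contained in $[\underline\tau,\tau_{C_U}]$.

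**Remark 4.1.** The absence of a direct effect is known to differ from statistical surrogacy (Frangakis and Rubin, 2002; Lauritzen, 2004). Exclusion is also known to be untestable when the intermediate variable is continuous (Gunsilius, 2021). Theorem 4.1 shows that it remains uninformative about the ATE when combined with monotonicity and linearity at the unit level. In particular, $\tau_{C_+}$ is attained by a model in which one surrogate transmits the entire effect.

### 4.2 Monotone Instruments

Let $Z$ be a function of $X$ with finitely many ordered values. It is a *monotone instrument* if $\mathbb E[Y(w)\mid Z=z]$ is nondecreasing in $z$ for both $w$ (Manski and Pepper, 2000).

Suppose $\rho(x)=\pi$ is constant. Let $L_z$ and $U_z$ be the bounds $\underline\tau$ and $\tau_{C_U}$ computed given $Z=z$. Put $m_z=\mathbb E[Y\mid Z=z]$ and

$$\delta(z,z')=\frac{(m_{z'}-m_z)_+}{\pi}+\frac{(m_z-m_{z'})_+}{1-\pi}.$$

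**Proposition 4.1.** Suppose Assumptions 2.1–2.3, 3.1 and 3.2 hold, the propensity score is constant, and $Z$ is a monotone instrument. The identified set of the ATE, if nonempty, is

$$\Big[\ \mathbb E\max_{z}\{L_{z}-\delta(Z,z)\},\ \ \mathbb E\min_{z}\{U_{z}+\delta(z,Z)\}\ \Big].$$

The instrument adds nothing when $L_z$ and $U_z$ are constant in $z$. This is the case in Section 3.4 when the copula bounds do not depend on $(s,x)$.

## 5 Sharp Bounds for Multi-Valued Treatments

### 5.1 The Isotonic Lower Bound

Let $W\in\{0,\dots,K\}$, and let MTR mean $Y(0)\le\dots\le Y(K)$. We leave the copula unrestricted. We take $X$ to be discrete, fix one of its values and suppress it. Assumption 2.1 is maintained, with overlap now meaning $\pi_w=\mathbb P(W=w)>0$ for every $w$.

A pair of real random variables is *totally positive* (TP2) if its distribution $\nu$ satisfies

$$\nu(I\times J)\,\nu(I'\times J')\ge\nu(I\times J')\,\nu(I'\times J)$$

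for all intervals $I<I'$ and $J<J'$. For densities, this is the monotone likelihood ratio property.

**Assumption 5.1 (Total Positivity).** $S$ is scalar, and both $(W,S)$ and $(S,Y)$ are TP2.

Under $C_-$, the joint distribution function of $(W,Y)$ is

$$H_-(w,y)=\mathbb E\big[\big(\mathbb P(W\le w\mid S)+F(y\mid S)-1\big)_+\big].$$

The implied distribution function of $Y(w)$ is $F_w^-(y)=\{H_-(w,y)-H_-(w-1,y)\}/\pi_w$. Define

$$F_w^*(y)=\min_{k\le w}\ \max_{l\ge w}\ \frac{\sum_{i=k}^l\pi_iF_i^-(y)}{\sum_{i=k}^l\pi_i},\qquad H^*(w,y)=\sum_{i\le w}\pi_iF_i^*(y).\tag{5.1}$$

At each $y$, $F^*_w(y)$ is the weighted least squares fit to $F_w^-(y)$ among sequences that are nonincreasing in $w$. El Barmi and Mukerjee (2005) use this operation to estimate ordered distributions.

We use its standard description (Robertson, Wright and Dykstra, 1988, Chapter 1). Plotted against $\mathbb P(W\le w)$ for $w=-1,\dots,K$, the function $H^*(\cdot,y)$ is the least concave majorant of $H_-(\cdot,y)$. In particular, $\sum_w\pi_wF_w^*=F$. By (5.1), each $F_w^*$ is a distribution function.

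**Theorem 5.1 (Multi-Valued Treatments).** Suppose Assumptions 2.1 and 5.1 hold.

(i) Every model satisfying MTR has $\mathbb P(W\le w,Y\le y)\ge H^*(w,y)$ for all $(w,y)$.

(ii) There is a model satisfying MTR and $S(0)\le\dots\le S(K)$ in which $Y(w)\sim F_w^*$ for every $w$.

(iii) For any $\gamma_0\le\dots\le\gamma_K$, the sharp lower bound on $\sum_w\pi_w\gamma_w\mathbb E[Y(w)]$ under MTR is $\sum_w\pi_w\gamma_w\int y\,dF_w^*(y)$. In particular, the sharp lower bound on $\mathbb E[Y(K)-Y(0)]$ is

$$\int\{F_0^*(y)-F_K^*(y)\}\,dy.$$

One model attains all these bounds. The contrasts covered include the regression slope of $Y$ on $W$ and the difference in means between high and low doses. For $K=1$, the last display is (2.2) with $C_L=C_-$.

**Corollary 5.1 (No Effect).** Under Assumptions 2.1 and 5.1, some model has $Y(0)=\dots=Y(K)$ if and only if

$$H_-(w,y)\le\mathbb P(W\le w)\,F(y)\quad\text{for all }w,y.\tag{5.2}$$

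### 5.2 Comparison with Results on Distributions with Given Margins

Corollary 5.1 decides when given distributions of $(W,S)$ and $(S,Y)$ can be joined so that $W$ and $Y$ are independent. Necessity of (5.2) is classical (Dall'Aglio, 1972; Joe, 1997, Chapter 3). For binary $S$, sufficiency follows from Gutmann, Kemperman, Reeds and Shepp (1991). He, Sandomirskiy and Tamuz (2021) study the problem in terms of independent signals about a common state.

Without shape restrictions, three-way tables with prescribed two-way margins can encode arbitrary bounded linear programs (De Loera and Onn, 2006). Corollary 5.1 shows that under total positivity the threshold inequalities suffice for any scalar surrogate. Theorem 5.1 also identifies the smallest monotone effect when they fail.

## 6 Concluding Remarks

With a binary treatment and monotone surrogates, MTR truncates the distributional effect under the lower copula at zero and has no other consequence for the ATE. This can establish a positive effect when the bounds of FMPQ do not. Under Assumption 3.2, it cannot exclude any value between the surrogate index estimand and the upper bound. Under affiliation, neither can monotone linear mediation.

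We have not studied estimation of $\underline\tau$. With three or more treatment levels, our results concern lower bounds with a scalar surrogate and an unrestricted copula. Upper bounds, vector surrogates and general copula bounds remain open in that case.

## Appendix A Proofs for Section 2

### A.1 Proof of Lemma 2.1

Fix $x$, and let $H(y)$ be the conditional mean of (2.1) given $X=x$. By unconfoundedness, $Y(0)$ has distribution function $H/(1-\rho(x))$ and $Y(1)$ has distribution function $(F-H)/\rho(x)$. Their difference is $\Delta_C$, and integrating it gives the difference in means. MTR implies $\Delta_C\ge0$.

Conversely, $C$ and the identified distributions define a distribution of $(W,S,Y)$ given $X$. Let $\nu_w$ be the implied distribution of $(S,Y)$ given $W=w$ and $X$. Draw $(S(w),Y(w))_w$ from any coupling of the $\nu_w$, independently of $W$ given $X$. Leave the observational population unchanged. This reproduces both samples, and comparability holds because $Y$ given $(S,X)$ has distribution $F(\cdot\mid S,X)$. We obtain a model represented by $C$.

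If $\Delta_C\ge0$, generate $Y(0)$ and $Y(1)$ from one uniform variable through their quantile functions. Then draw $S(w)$ from its conditional distribution given $Y(w)$ under $\nu_w$. MTR holds. ∎

The passage from a coupling of the $\nu_w$ to a model works for any number of treatment levels, and we use it again below.

### A.2 Proof of Proposition 2.1

By Lemma 2.1, the admissible copulas are those with $C_L\prec_c C\prec_c C_U$ and $\Delta_C\ge0$. They form a convex set, on which $\tau_C$ is affine. Each satisfies

$$\max(\Delta_{C_L},0)\le\Delta_C\le\Delta_{C_U}.$$

Integration gives the bounds. If any admissible copula exists, then $\Delta_{C_U}\ge0$, so $C_U$ is admissible. ∎

## Appendix B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Parts 1 and 2 construct the copula for finitely many thresholds. Part 3 passes to the limit, and Part 4 derives the remaining claims.

**Part 1: The starting copula.** Fix $x$ and suppress it. Take a grid $-\infty=y_0<y_1<\dots<y_m=\infty$. Put $u_j(s)=F(y_j\mid s)$ and $v(s)=1-\rho(s,x)$. These functions are nonincreasing in $s$.

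For a conditional copula $C$, let

$$N_j(s)=C(u_j(s),v(s)\mid s),\qquad D_j=\mathbb E N_j(S)-\mathbb E v(S)\,\mathbb E u_j(S).$$

Then $D_j=\rho(x)(1-\rho(x))\Delta_C(y_j)$ and $D_0=D_m=0$. Let $D_j^L$ be the value under $C_L$.

Call a pair $k<l$ *active* if $D_j<0$ for all $k<j<l$. Adjacent pairs are always active. We maintain three properties.

- **(a)** Each $C(\cdot,\cdot\mid s)$ is convex in its first argument and dominates $C_L$.
- **(b)** $D_j=D_j^L$ if $D_j^L\ge0$, and $D_j\le0$ otherwise.
- **(c)** For each active pair, there is a measurable nonincreasing function $r_{kl}$ with values in $[0,1]$ such that
$$N_l(s)-N_k(s)=r_{kl}(s)\{u_l(s)-u_k(s)\}.$$

Start with $C=C_L$, for which (a) and (b) hold. To verify (c), define for $u<u'$

$$\kappa(u,u',v)=\frac{C_L(u',v)-C_L(u,v)}{u'-u}.$$

For $u=u'$, use the right derivative, or the left derivative if $u=1$. The function $\kappa$ takes values in $[0,1]$. It is nondecreasing in $(u,u')$ by convexity. It is nondecreasing in $v$ because a copula gives nonnegative mass to rectangles. Thus $r_{kl}(s)=\kappa(u_k(s),u_l(s),v(s))$ satisfies (c).

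**Part 2: Removing a negative value.** Suppose some $D_j<0$. Choose the leftmost active pair $(k,l)$ with $l\ge k+2$, $D_k\ge0$ and $D_l\ge0$. Such a pair exists because $D_0=D_m=0$.

For each $s$, define $\bar C$ by interpolating $C$ linearly in its first argument on $[u_k(s),u_l(s)]$ and leaving it unchanged elsewhere. This spreads the mass in that strip uniformly in the first coordinate, so $\bar C$ is a copula. Replacing part of a convex function by a chord preserves convexity and raises the function. Hence $\bar C$ satisfies (a).

Use bars for quantities computed under $\bar C$. We have $\bar N_j=N_j$ unless $k<j<l$. For $k<j\le l$, property (c) gives

$$\bar N_j(s)-\bar N_{j-1}(s)=r_{kl}(s)\{u_j(s)-u_{j-1}(s)\}.$$

With $I_j=(y_{j-1},y_j]$, it follows that

$$\bar D_j-\bar D_{j-1}=\mathbb P(Y\in I_j)\big\{\mathbb E[r_{kl}(S)\mid Y\in I_j]-\mathbb Ev(S)\big\},$$

where null cells contribute zero. By condition 3 of Assumption 3.1, the term in braces is nonincreasing in $j$. Thus $\bar D_j$ is a concave function of $F(y_j)$ for $k\le j\le l$. Its two endpoint values are nonnegative, so $\bar D_j\ge0$ throughout.

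Replace $C$ by $(1-t)C+t\bar C$, where

$$t=\min_{k<j<l}\frac{-D_j}{\bar D_j-D_j}\in(0,1].$$

Properties (a) and (b) persist, and at least one negative $D_j$ becomes zero.

It remains to check (c). Any pair $(k',l')$ that is now active was active before, so neither $k$ nor $l$ lies strictly between $k'$ and $l'$. If $k\le k'<l'\le l$, take $(1-t)r_{k'l'}+t\,r_{kl}$ as its new function. Otherwise $l'\le k$ or $k'\ge l$, and the old function still works.

After at most $m$ steps, $D_j=\max(D_j^L,0)$ for every $j$. Convexity, together with $C(0,v\mid s)=0$ and $C(1,v\mid s)=v$, gives $C\prec_c\Pi$.

Set $r(s,y)=r_{j-1,j}(s)$ for $y\in I_j$. This function is nonincreasing in $s$. At every finite grid point $y$,

$$\Delta_C(y)=\max\{\Delta_{C_L}(y),0\},\qquad C(F(y\mid s),v(s)\mid s)=\int_{(-\infty,y]}r(s,y')\,F(dy'\mid s).\tag{B.1}$$

Every choice in this finite procedure is measurable in $x$.

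**Part 3: Refining the grid.** Restore $x$. Apply the construction on nested finite grids with dense union, obtaining $(C^n,r^n)$.

These pairs form a bounded sequence in the product of two $L^2$ spaces. For $C^n$, the measure is the distribution of $(S,X)$ times Lebesgue measure on $[0,1]^2$. For $r^n$, it is the distribution of $(S,Y,X)$. By weak compactness and Mazur's lemma, there are convex combinations of increasingly late terms that converge in norm. A subsequence converges almost everywhere.

Copulas are uniformly Lipschitz. For almost every $(s,x)$, the first components therefore converge uniformly to a copula $C^*$ between $C_L$ and $\Pi$. Set $C^*=\Pi$ on the exceptional set. Let $r^*$ be the pointwise limit superior of the second components. It is nonincreasing in $s$.

Both equations in (B.1) survive convex combinations and bounded convergence. They therefore hold for $(C^*,r^*)$ on a countable dense set of $y$, outside one null set. Right-continuity extends them to all $y$. The second equation says that $1-r^*$ is a version of $\mathbb P(W=1\mid S,Y,X)$. This proves (i).

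**Part 4: The identified set.** Since $C^*\prec_c\Pi\prec_c C_U$, every mixture $(1-\lambda)C^*+\lambda C_U$ has a nonnegative distributional effect and satisfies the copula bounds. The corresponding ATEs fill $[\underline\tau,\tau_{C_U}]$. Also $\underline\tau=\tau_{C^*}\le\tau_\Pi$. Lemma 2.1 and Proposition 2.1 now give (ii).

A model has $Y(1)=Y(0)$ exactly when it satisfies MTR and has ATE zero. By (ii), such a model exists exactly when $\underline\tau=0$. By right-continuity, this is the condition in (iii). ∎

### B.2 Proof of Proposition 3.1

Replace $S$ by $S-X-1/2$ and $Y$ by $Y-3X/2-1/2$. The problem no longer depends on $X$. The surrogacy score is $\Lambda(s)=1/(1+e^{-s})$, and $Y\mid S\sim N(S,1)$. The density of $S$ given $Y=y$ is

$$f_y(s)\propto e^{-(s-y/2)^2}\cosh(s/2),$$

a mixture of the distributions $N(y/2\pm1/4,\,1/2)$.

Under $C_L$, let $h(s,y)=\mathbb P(W=1\mid S=s,Y=y)$ and $k(y)=\int h(s,y)f_y(s)\,ds$. Then

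$$\Delta_{C_L}(y)=4\int_y^\infty\{k(y')-1/2\}\,dF(y').\tag{B.2}$$

**Part 1: Bounded density.** If the copula density is at most $M$, then $1-h(s,y)\le M(1-\Lambda(s))$. Hence $k(y)\to1$ as $y\to\infty$. The expression (B.2) is positive for all large $y$, which proves (i).

**Part 2: Gaussian copula.** Let the correlation be $-r$ with $0<r<1$. With $\psi=\Phi^{-1}\circ\Lambda$,

$$h(s,y)=\Phi\big(a(s)/\sqrt{1-r^2}\big),\qquad a(s)=\psi(s)+r(s-y).$$

The function $\psi$ is odd and increasing. At $z=\psi(s)$, its derivative is $\Phi(z)\Phi(-z)/\Phi'(z)$. Comparing the Gaussian measure of a square with that of its inscribed disc gives $(2\Phi(z)-1)^2\ge1-e^{-z^2/2}$. Hence $\psi'\le c:=\sqrt{2\pi}/4<0.6267$.

Fix $y>0$ and put $s_0=4y/7$. The function $x^2/2-\log\cosh x$ increases with $|x|$. For $u>0$ it follows that

$$\log\frac{f_y(s_0+u)}{f_y(s_0-u)}\le-4u(s_0-y/2)+\frac{s_0u}{2}=0.$$

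If $r\ge4c/3$, oddness and the derivative bound also give

$$a(s_0+u)+a(s_0-u)\le2cs_0-2r(y-s_0)=\frac{2y}{7}(4c-3r)\le0.$$

Thus $h(s_0+u,y)+h(s_0-u,y)\le1$, and the smaller term receives at least as much weight under $f_y$. Integrating over $u$ gives $k(y)\le1/2$.

By (B.2), $\Delta_{C_L}(y)\le0$ for $y\ge0$. The distribution of $Y$ is symmetric and $k(-y)=1-k(y)$, so $\Delta_{C_L}$ is even. Hence $\underline\tau=0$.

Finally, $\varrho_K\le-0.63$ gives $r\ge\sin(0.315\pi)>0.8357>4c/3$. The claim for $C_-$ follows because $\Delta_C$ is nondecreasing in $C$. ∎

## Appendix C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Assumption 4.1 implies MTR, which gives the outer bound. Assumption 4.2 implies Assumption 3.1 for the coordinatewise order. Let $C^*$ be as in Theorem 3.1, fix $t\in(\underline\tau,\tau_{C_U}]$, and condition on $X$ throughout.

**Part 1: Choosing a copula.** There are two cases.

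- If $t\ge\tau_\Pi$, choose $C=(1-\lambda)\Pi+\lambda C_U$ with $\tau_C=t$. Set $T=(S_1,\dots,S_d,Y)$.
- If $t<\tau_\Pi$, choose $C=(1-\lambda)C^*+\lambda\Pi$ with $\lambda\in(0,1)$ and $\tau_C=t$. Set $T=(Y,S_1,\dots,S_d)$.

Let $Q_j$ be the conditional quantile function of $T_j$ given the earlier coordinates $T_{<j}$. Let $Q_j^w$ be the same function under $C$ when we also condition on $W=w$. By affiliation, $Q_j$ is nondecreasing in $T_{<j}$. We claim that

$$Q_j^0\le Q_j\le Q_j^1\quad\text{for every }j.\tag{C.1}$$

For the outcome coordinate, this follows from $\Pi\prec_c C$ in the first case and from $\Delta_C\ge0$ in the second.

Now let $T_j$ be a surrogate coordinate. In the first case, $\mathbb P(W=1\mid T_{\le j})$ is a conditional expectation of $\rho(S,x)$. In the second, it is a conditional expectation of

$$(1-\lambda)\{1-r^*(S,y)\}+\lambda\rho(S,x),$$

with $y$ held fixed. Both functions lie in $(0,1)$, are nondecreasing in $S$, and are strictly increasing in $S_1$.

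By affiliation, $\mathbb P(W=1\mid T_{\le j})$ is nondecreasing in $T_j$, and strictly so when $T_j=S_1$. Conditioning on $W=1$ therefore tilts the density of $T_j$ by a nondecreasing factor. Conditioning on $W=0$ tilts it by a nonincreasing factor. This proves (C.1).

When $T_j=S_1$, the tilt is strictly increasing and the distribution is continuous. Thus $Q_j<Q_j^1$ at every quantile level in $(0,1)$.

**Part 2: Constructing potential outcomes.** Take independent uniforms $V_1,\dots,V_{d+1}$, and define recursively

$$T_j(w)=Q_j^w(V_j\mid T_{<j}(w)).$$

Then $T(w)$ has the distribution of $T$ given $W=w$. By (C.1) and induction,

$$T_j(0)\le Q_j(V_j\mid T_{<j}(0))\le Q_j(V_j\mid T_{<j}(1))\le T_j(1).$$

The last inequality is strict for the coordinate $S_1$. We may therefore set

$$B=\frac{Y(1)-Y(0)}{S_1(1)-S_1(0)}\ge0,\qquad A=Y(0)-BS_1(0).$$

As in Appendix A.1, this coupling defines a model represented by $C$. It satisfies Assumptions 2.2 and 4.1, and its ATE is $t$. ∎

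### C.2 Proof of Proposition 4.1

Let $\tau_z$ be the ATE given $Z=z$. In Part 4 of Appendix B.1, the mixing weight may depend on $z$. Before the instrument restriction is imposed, the identified set of $(\tau_z)_z$ is therefore $\prod_z[L_z,U_z]$.

Since the propensity score is constant,

$$\mathbb E[Y(1)\mid Z=z]=m_z+(1-\pi)\tau_z,\qquad\mathbb E[Y(0)\mid Z=z]=m_z-\pi\tau_z.$$

Both are nondecreasing exactly when $m_z$ is nondecreasing and

$$\tau_{z'}-\tau_z\le\delta(z,z')\quad\text{for all }z,z'.\tag{C.2}$$

Define $\bar L_z=\max_{z'}\{L_{z'}-\delta(z,z')\}$ and $\bar U_z=\min_{z'}\{U_{z'}+\delta(z',z)\}$. Every feasible vector satisfies

$$L_z\le\bar L_z\le\tau_z\le\bar U_z\le U_z.$$

The function $\delta$ obeys the triangle inequality, so $\bar L$ and $\bar U$ both satisfy (C.2). If any vector is feasible, these two and their mixtures are feasible. Averaging over $Z$ gives the result. ∎

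## Appendix D Proofs for Section 5

### D.1 A Lemma for Finite Tables

For a function on a finite grid, write

$$\square c(i,j)=c(i,j)+c(i+1,j+1)-c(i+1,j)-c(i,j+1).$$

A positive matrix $M$ is TP2 when $\square\log M\ge0$. It is *reverse regular* (RR2) when $\square\log M\le0$. Equivalently, all its $2\times2$ minors are nonnegative, or nonpositive, respectively. By the Cauchy–Binet formula, a product of two TP2 matrices is TP2, and a product of a TP2 matrix and an RR2 matrix is RR2.

For a probability table $R(w,y)$, let $H_R$ be its distribution function, and write $\langle c,R\rangle=\sum cR$. If $R$ and $R'$ have the same margins, summation by parts gives

$$\langle c,R\rangle-\langle c,R'\rangle=\sum_{i,j}\square c(i,j)\,\{H_R(i,j)-H_{R'}(i,j)\}.\tag{D.1}$$

Call $R$ *ordered* if $R(Y\le y\mid W=w)$ is nonincreasing in $w$ for every $y$. This means that $H_R(w,y)$ is concave as a function of $\mathbb P(W\le w)$.

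**Lemma D.1.** Let $p^\circ(w,s,y)$ be a probability table on a finite grid. Suppose its margins $A(w,s)$ and $B(s,y)$ are positive and TP2. Let $R^*$ be an ordered table with the same one-dimensional margins as $p^\circ_{WY}$, and suppose $H_{p^\circ_{WY}}\le H_{R^*}$.

Then there is a probability table $p$ with margins $A$ and $B$ such that $H_{p_{WY}}\le H_{R^*}$ and $\mathbb E_p[g(S,Y)\mid W=w]$ is nondecreasing in $w$ for every nondecreasing $g$.

*Proof.* Let $\mathcal R$ be the set of ordered tables $R$ that have the margins of $R^*$ and satisfy $H_R\le H_{R^*}$. This set is compact and convex. It contains the positive product table, because a concave function lies above its chord.

**Part 1: Projection onto $\mathcal R$.** Let $M(w,y)$ be positive and TP2. Let $R$ minimize $\sum R\log(R/M)$ over $\mathcal R$. The minimizer is positive, since otherwise moving toward the product table would have derivative $-\infty$.

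Put $c=\log(R/M)$. The first-order condition is

$$\langle c,R\rangle=\min_{R'\in\mathcal R}\langle c,R'\rangle.\tag{D.2}$$

We claim that $\square c\le0$. Fix $(i,j)$. Write $G_i(j)=R(Y\le j\mid W=i)$, and let $g_i(j)$ be the corresponding probability mass.

Suppose first that $G_i(j)>G_{i+1}(j)$. Move a small mass from $(i,j)$ to $(i,j+1)$, and the same mass from $(i+1,j+1)$ to $(i+1,j)$. The margins are unchanged. The only change in $H_R$ is a decrease at $(i,j)$, which lowers $G_i(j)$ and raises $G_{i+1}(j)$. The strict inequality persists, and the neighboring ordering constraints are relaxed. The new table is thus in $\mathcal R$. By (D.1) and (D.2), $\square c(i,j)\le0$.

Suppose instead that $G_i(j)=G_{i+1}(j)$. The ordering constraints at $j-1$ and $j+1$ give

$$g_i(j)\le g_{i+1}(j),\qquad g_i(j+1)\ge g_{i+1}(j+1).$$

Hence $\square\log R(i,j)\le0$. Since $\square\log M\ge0$, we again have $\square c(i,j)\le0$.

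**Part 2: An iteration that preserves signs.** Consider probability tables of the form

$$p(w,s,y)=\exp\{a(w,s)+b(s,y)+c(w,y)\},\qquad\square a\ge0,\quad\square b\ge0,\quad\square c\le0.\tag{D.3}$$

Start with the uniform table and constant $a,b,c$. Repeat the following updates in turn.

1. Replace $a$ by $\log A-\log\sum_y e^{b+c}$.
2. Replace $b$ by $\log B-\log\sum_w e^{a+c}$.
3. Put $M=\sum_s e^{a+b}$, and replace $c$ by $\log(R/M)$ with $R$ as in Part 1.

After these updates, respectively, $p_{WS}=A$, $p_{SY}=B$ and $p_{WY}\in\mathcal R$. In particular, $p$ remains a probability table.

The sums in updates 1 and 2 are products of a TP2 and an RR2 matrix, so they are RR2. Since $A$ and $B$ are TP2, the new $a$ and $b$ satisfy (D.3). The matrix $M$ in update 3 is TP2, so Part 1 gives $\square c\le0$. Thus (D.3) holds throughout.

**Part 3: Convergence.** Define

$$J=\langle a,A\rangle+\langle b,B\rangle+\min_{R'\in\mathcal R}\langle c,R'\rangle.$$

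Let $p$ and $p'$ be consecutive tables, and let $\mathrm{KL}$ denote Kullback–Leibler divergence. Update 1 increases $J$ by $\mathrm{KL}(A\|p_{WS})=\mathrm{KL}(p'\|p)$. The same holds for update 2, with $B$ in place of $A$. By (D.2), update 3 increases $J$ by at least

$$\langle c'-c,R\rangle=\mathrm{KL}(R\|p_{WY})=\mathrm{KL}(p'\|p).$$

On the other hand, $\square c\le0$ and (D.1) give $\langle c,R^*\rangle\le\langle c,p^\circ_{WY}\rangle$. Since $R^*\in\mathcal R$,

$$J\le\sum p^\circ(a+b+c)=\sum p^\circ\log p\le0.$$

The divergences between consecutive tables are therefore summable. By Pinsker's inequality, the distance between consecutive tables tends to zero. Take a convergent subsequence of the tables produced by update 3. Its limit has margins $A$ and $B$, and its $(W,Y)$ margin lies in $\mathcal R$.

**Part 4: Joint ordering.** After update 3, $Y$ is stochastically increasing in $W$. The distribution of $S$ given $(w,y)$ is proportional to $e^{a(w,s)+b(s,y)}$. By (D.3), it increases in likelihood ratio order in both $w$ and $y$.

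For nondecreasing $g$, it follows that $\mathbb E[g(S,Y)\mid W=w,Y=y]$ is nondecreasing in both arguments. Hence $\mathbb E[g(S,Y)\mid W=w]$ is nondecreasing in $w$. This property passes to the limit. ∎

### D.2 Proof of Theorem 5.1

**Part 1: Validity.** Let $H(w,y)=\mathbb P(W\le w,Y\le y)$ in a model satisfying MTR. The conditional Fréchet inequality gives $H\ge H_-$. Plotted against $\mathbb P(W\le w)$, the function $H(\cdot,y)$ has slopes $\mathbb P(Y(w)\le y)$, which are nonincreasing in $w$. It is therefore a concave majorant of $H_-(\cdot,y)$, so $H\ge H^*$. This proves (i).

**Part 2: Discretization.** Choose nested finite grids with dense union that avoid the atoms of $S$ and $Y$. Let $(W,S,Y)$ have the distribution generated by $C_-$. On the $n$th grid, replace $S$ and $Y$ by fixed points of their cells, and discard null cells. The two discretized margins are TP2 by Assumption 5.1.

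Next move the surrogate from cell $i$ to cell $i'$ with probability proportional to $(n+1)^{-(i-i')^2}$, using independent randomness. This transition matrix is positive and TP2, and the probability of a move tends to zero. The resulting table $p_n^\circ$ has positive margins $A_n$ and $B_n$. They are TP2 by Cauchy–Binet. They converge weakly to the distributions of $(W,S)$ and $(S,Y)$.

Let $R_n^*$ be the discretization of the distribution $H^*$. It is ordered and has the required margins. At grid points, the $(W,Y)$ distribution function of $p_n^\circ$ is $H_-\le H^*$. Lemma D.1 therefore supplies a table $p_n$.

**Part 3: The limit.** The $p_n$ are tight because their margins converge. Let $\nu$ be a weak limit along a subsequence. It has the required $(W,S)$ and $(S,Y)$ margins.

The grid points are not atoms of $Y$, so $\nu(W\le w,Y\le y)\le H^*(w,y)$ at every grid point. Right-continuity extends this to all $y$.

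Stochastic order on $\mathbb R^2$ is preserved by weak limits, and a finite stochastically ordered sequence of distributions admits an almost surely ordered coupling (Kamae, Krengel and O'Brien, 1977). The distributions of $(S,Y)$ given $W=w$ under $\nu$ can thus be coupled so that

$$(S(0),Y(0))\le\dots\le(S(K),Y(K)).$$

As in Appendix A.1, this coupling defines a model. It satisfies MTR, so Part 1 gives $H\ge H^*$. Hence $H=H^*$, which proves (ii).

**Part 4: Contrasts.** In any model, summation by parts gives

$$\sum_w\pi_w\gamma_w\mathbb E[Y(w)]=\mathbb E[\gamma_W]\,\mathbb EY+\sum_{w<K}(\gamma_{w+1}-\gamma_w)\int\{H(w,y)-\mathbb P(W\le w)F(y)\}\,dy.$$

The right side is nondecreasing in $H$, so (i) and (ii) imply (iii). For $\mathbb E[Y(K)-Y(0)]$, take $\gamma_0=-1/\pi_0$, $\gamma_K=1/\pi_K$ and all other $\gamma_w=0$. ∎

### D.3 Proof of Corollary 5.1

If all potential outcomes coincide, then $W$ and $Y$ are independent, and $H\ge H_-$ is (5.2).

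Conversely, under (5.2) the least concave majorant of $H_-(\cdot,y)$ is its chord. Hence $F_w^*=F$ for every $w$. In the model of Theorem 5.1(ii), the potential outcomes are ordered and identically distributed, so they coincide almost surely. ∎
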